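# On gauge freedom, simulation-free training and the optimality of score matching in diffusion models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are trained without being simulated: the network is only evaluated at noised data points. The score matching loss which makes this possible is the sum of a conservative term and a gauge term, and a model whose error is pure gauge samples exactly. It is therefore natural to look for an equally cheap objective which leaves the gauge term out. We prove that, in the worst case, there is none. Firstly, we construct pairs of smooth models in dimension $D$, one exact up to a negligible error and the other wrong on 99% of its samples, which no simulation-free procedure can tell apart with fewer than $e^{cD}$ data points and model evaluations. Secondly, we show that the gauge term cannot be discounted by any constant factor, so that the equal weights used by score matching are optimal. Finally, we determine the price of ignoring a gauge term of size $G$. It is $\exp(G^{1+o(1)})$ without simulation and polynomial with simulation, and polynomial cost requires at least $G^{1/2-o(1)}$ sequential evaluations. The lower bounds are unconditional and hold for every procedure which accesses the models through their values.

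## 1 Introduction

A continuous normalizing flow is trained by solving its differential equation for every data point (Chen et al., 2018). Diffusion models avoid this step. Their loss compares the network with a known target at noised data points (Vincent, 2011; Song et al., 2021b), so no input of the network depends on an earlier output. Objectives with this property are called *simulation-free*.

Horvat & Pfister (2024) observed that this loss asks for more than sampling needs. The error of a model splits orthogonally into a gradient field and a remainder which satisfies a *gauge freedom condition*. Only the gradient part has to vanish for the model to be exact, but score matching charges both parts equally. It may therefore reject an exact model in favor of a wrong one. They suggested enforcing the gauge freedom condition itself, through a penalty built from the transition kernel, and left this problem open.

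We show that the problem has no efficient simulation-free solution. The result covers all losses, including those that use batches, kernels, importance weights or an unrestricted critic. The reason is that an exact model need not reveal the data distribution locally. It can do all of its denoising in one region and use a gauge current to move probability mass there and back. To decide whether the model is right elsewhere, one has to follow this current. Two messages follow for the design of training objectives:

1. A simulation-free objective of polynomial cost has to pay for the gauge term in full. In this sense score matching cannot be improved.
2. The gauge term can be ignored at polynomial cost if the model is simulated, but a few simulation steps do not suffice.

The question has recently become a practical one. Khelifa et al. (2026) sharpen the Kullback–Leibler (KL) bound of Song et al. (2021a) so that only the gradient part appears. They estimate this part with a critic on noised data, and report that the gauge part makes up most of the remaining error of image models. Pao-Huang et al. (2026) propose flux matching, an objective designed to accept non-conservative fields. Kernel Stein discrepancies (Liu et al., 2016) suggest another route. Our lower bound applies to every implementation of these ideas in which the evaluation points do not depend on the model's outputs. It does not rule out their success on particular data sets.

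Query lower bounds for diffusion models, such as that of Xun & Price (2026), concern sampling from an accurate score. We know of none for the choice between models. Our count of sequential rounds adapts the familiar arguments for parallel optimization and pointer chasing (Nemirovski, 1994; Nisan & Wigderson, 1993). The new step is to realize such a chase inside the gauge freedom of the heat flow. The matching upper bound combines known tools, which we credit in section 5.

## 2 Notations and background

Let $p_0$ be a distribution on $\mathbb R^D$ with bounded support, and let $\gamma_t$ be the density of $\mathcal N(0,tI)$. We write $p_t=p_0*\gamma_t$ and $s=\nabla\log p_t$, and $\mathbb E_t$ for the expectation over $p_t$. The noise level ranges over $[1,T]$. Thus the units are chosen so that early stopping occurs at $t=1$, and the target is $p_1$.

A *model* is a vector field $v:\mathbb R^D\times[1,T]\to\mathbb R^D$. For $L\ge2$, we call it *$L$-regular* if $v$ and its partial derivatives of order at most two are bounded by $L$, and if $T$ and the radius of the support of $p_0$ are at most $L$. The letters $C,c$ and the $O$-notation refer to absolute constants.

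**Sampling:** For $\lambda\in[0,1]$, the sampler starts from $\gamma_T$ and solves, in the reversed time $\tau=T-t$,
$$dx=\tfrac{1+\lambda}{2}\,v(x,t)\,d\tau+\sqrt\lambda\,dB_\tau. \tag{1}$$
We denote its law at $t=1$ by $q^\lambda_v$. The probability flow ODE is $\lambda=0$, and the usual reverse SDE is $\lambda=1$.

**Gauge freedom:** With $r=v-s$, the gauge freedom condition is $\mathcal Dv=0$, where
$$\mathcal Dv:=\nabla\cdot r+r\cdot s=\frac{\nabla\cdot(p_tv)-\Delta p_t}{p_t}. \tag{2}$$
Let $\Pi_t$ be the orthogonal projection of $L^2(p_t)$ onto the closure of the gradients of test functions. Its kernel consists of the fields with $\nabla\cdot(p_tr)=0$. The score matching error splits as
$$J(v):=\int_1^T\mathbb E_t|r|^2dt=J_\parallel(v)+J_\perp(v),\qquad J_\parallel(v):=\int_1^T\mathbb E_t|\Pi_tr|^2dt. \tag{3}$$
We call $J_\perp$ the *gauge term*. We measure the violation of the gauge freedom condition, together with the mismatch of the prior, by
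$$\operatorname{Def}(v):=\mathrm{TV}(p_T,\gamma_T)+\int_1^T\mathbb E_t|\mathcal Dv|\,dt .$$
This defect controls all samplers at once.

**Lemma 1.** *Let $v$ be $L$-regular and $\lambda\in[0,1]$. The process (1) can be killed at a stopping time, with total probability at most $\operatorname{Def}(v)$, so that its surviving part has density at most $p_t$ at every level $t$. In particular, its law at level $t$ is within $\operatorname{Def}(v)$ of $p_t$ in total variation.*

**Training procedures:** We consider the simplest training task, which is to choose between two models $v_1,v_2$. A *procedure with $N$ rounds and cost $Q$* first receives up to $Q$ independent samples of $p_0$. In each round it then submits points $(x,t)$, at most $Q$ over all rounds, and receives the values of both models there.

The precision is polynomial in the cost. Submitted coordinates are multiples of $1/Q$ in $[-Q,Q]$, and each answer carries independent $\mathcal N(0,Q^{-2}I)$ noise. Derivatives are thus available through finite differences. The procedure may use randomness and unlimited computation.

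A procedure is *simulation-free* if $N=1$. Its points may depend on the whole data set, but not on the outputs of the models. Training a critic on the answers, or running gradient descent over combinations of the two models, needs no further round.

## 3 Gauge-invariant training cannot be simulation-free

The numerator in equation (2) is linear in $p_t$. If we replace $p_t$ by the transition kernel $\gamma_t(\cdot-x_0)$, we obtain a computable quantity whose conditional mean given $x_t$ is $\mathcal Dv(x_t,t)$. Its square is a natural penalty. However, the expected square also contains a conditional variance, which is not gauge invariant. One may hope that a better estimator removes this bias. Our main theorem shows that the required information is missing from the evaluations themselves.

**Theorem 1.** *There are absolute constants $C_1,c>0$ with the following property. Let $N,k\ge1$ be integers, let $0<\delta\le10^{-4}$, and put*
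$$m=\lceil C_1\log(Nk/\delta)\rceil,\qquad G=N^2k\,m^{12}.$$
*If $k\ge C_1m$, there are a uniformly random index $H\in\{1,2\}$ and a random triple $(p_0,v_1,v_2)$ in dimension $D=k+4$ such that:*

*(a) Both models are $(G/\delta)^{C}$-regular and have $J=(1+O(m^{-1/2}))\,G$.*

*(b) The model $v_H$ has $\operatorname{Def}(v_H)\le\delta$ and $J_\parallel(v_H)\le\delta$.*

*(c) The other model $v$ has $J_\parallel(v)=(1+O(m^{-1/2}))\,G$, and $\mathrm{TV}(q_v^\lambda,p_1)\ge0.99$ for every $\lambda\in[0,1]$.*

*(d) Every procedure with $N$ rounds and cost at most $e^{ck}$ finds $H$ with probability at most $\frac12+e^{-ck}$.*

Below, polynomial cost means polynomial in $D$, $L$ and the score matching errors of the two models.

**Corollary 1.**

*(a) Fix $N$, $A\ge1$ and $\omega<1$. No procedure with $N$ rounds and polynomial cost returns, on every instance with probability at least $2/3$, a model $\hat v\in\{v_1,v_2\}$ with*
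$$J_\parallel(\hat v)\le\min_{b}\big[A\,J_\parallel(v_b)+\omega\,J_\perp(v_b)\big]+1 .$$
*Score matching achieves this bound with $A=\omega=1$.*

*(b) For arbitrarily large $D$, there are pairs of models with $J\le CD\log^{12}D$ such that one has $\operatorname{Def}\le10^{-4}$, the other has $\mathrm{KL}(p_1\|q_v^\lambda)\ge D/(2\log^2D)$ for all $\lambda$, and no simulation-free procedure of polynomial cost finds the first with probability above $\frac12+o(1)$.*

*(c) To choose between a model with $\operatorname{Def}\le10^{-4}$ and $J\le G$ and a model with sampling error $0.99$, a simulation-free procedure needs cost $\exp(cG/\log^{12}G)$ in the worst case. A procedure of polynomial cost needs $G^{1/2-o(1)}$ rounds. Both bounds hold with $D$ and $L$ polynomial in $G$.*

Score matching comes with the guarantee $\mathrm{KL}(p_1\|q^1_v)\le J(v)/2+\mathrm{KL}(p_T\|\gamma_T)$ (Song et al., 2021a). By part (b), no simulation-free objective improves on it by more than logarithmic factors, even when one of the candidates is nearly exact.

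**Remark 1.** The theorem also constrains population losses. Let $\ell(v)\in[0,1]$ be a random loss which is evaluated on both models within the budget of part (d). Choose $v_1$ with probability $\frac12+\frac12(\ell(v_2)-\ell(v_1))$. Part (d) then shows that, on some instance, the expected loss of the wrong model exceeds that of $v_H$ by at most $2e^{-ck}$.

## 4 An exact model need not reveal the data distribution locally

In this section we construct the models of theorem 1. We begin with a field whose gauge defect is the same for all distributions on a sphere.

**Lemma 2.** *Let $\nu$ be any distribution on the sphere $\{\xi\in\mathbb R^4:|\xi|^2=2a^2\}$, and let $\nu_t=\nu*\gamma_t$. Then*
$$\Delta\nu_t+\nabla\cdot\Big(\frac{2y}{t}\,\nu_t\Big)=g\,\nu_t,\qquad g(y,t):=\frac4t+\frac{2a^2-|y|^2}{t^2}. \tag{4}$$

*Proof.* For $\nu=\delta_\xi$, the left side divided by $\nu_t$ is
$$\frac{|y-\xi|^2}{t^2}-\frac4t+\frac8t-\frac{2y\cdot(y-\xi)}{t^2}=g.$$
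The identity is linear in $\nu$. $\square$

The field $-2y/t$ therefore has defect $-g$, whatever $\nu$ is. We cancel this defect by a current in additional coordinates.

**One tube:** Write $x=(w,y)\in\mathbb R^k\times\mathbb R^4$. Let $z:[0,n]\to\mathbb R^k$ be the piecewise linear path through nodes $z(0),\dots,z(n)$. We call it a *tube*, and its first segment the *station*. Define
$$\rho_i=\int_{i-1}^{i}\gamma_t(w-z(u))\,du,\qquad\rho=\frac1n\sum_{i=1}^n\rho_i,\qquad j=\int_0^nF(u)\,z'(u)\,\gamma_t(w-z(u))\,du,$$
where $F(u)=u/n-\min(u,1)$. Since $F(0)=F(n)=0$, integration by parts gives $\nabla\cdot j=\rho-\rho_1$. The product $\rho\nu_t$ is the noised law of a data point with $w$ drawn along the tube and $y$ drawn independently from $\nu$. Consider the field $U=(U^w,U^y)$ given by
$$U^w=\frac{\nabla\rho+g\,j}{\rho},\qquad U^y=-\frac{2y}t+\frac{\rho_1}{\rho}\Big(\nabla\log\nu_t+\frac{2y}t\Big). \tag{5}$$
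By equation (4),
$$\nabla\cdot(\rho\nu_tU)=\nu_t\Delta\rho+g\nu_t(\rho-\rho_1)+\rho(\Delta\nu_t-g\nu_t)+\rho_1g\nu_t=\Delta(\rho\nu_t). \tag{6}$$
Thus $U$ satisfies the gauge freedom condition exactly. Yet it depends on $\nu$ only through the factor $\rho_1/\rho$, which is tiny away from the station.

**Many tubes:** We fix
$$a=m^2,\qquad n=4Nm,\qquad R=100a\sqrt k,\qquad M=\lceil e^{k/100}\rceil,\qquad T=4R^2/\delta^2 .$$
We draw $M$ tubes, with all nodes independent and uniform on the sphere of radius $R$. A subscript $\kappa\in\{1,\dots,M\}$ indicates the tube. Segments with index $i\ge2N+2$ are called *far*.

Split $\mathbb R^4$ into two planes. Each tube receives an independent uniform mark $\sigma_\kappa\in\{1,2\}$. The model $v_1$ will rotate plane $\sigma_\kappa$, and $v_2$ will rotate the other plane. Let $\mathcal R_{\kappa,b}$ be the generator of the rotation used by $v_b$.

The law $\nu_\kappa$ is a product over the two planes:

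- In the plane rotated by $v_H$, it is uniform on the circle of radius $a$.
- In the other plane, it is uniform on the vertices of a regular $m$-gon inscribed in that circle and turned by an independent uniform angle.

The *label* $\ell_\kappa$ consists of the plane and the angle of the polygon. The data distribution $p_0$ is the uniform mixture of the tubes, so that $p_t=M^{-1}\sum_\kappa p_{\kappa,t}$ with $p_{\kappa,t}=\rho_\kappa\nu_{\kappa,t}$.

**The two models:** Let $\Omega(t)\ge0$ be a rescaled copy of a fixed smooth bump, supported in $[1,1+h]$, with $\int\Omega=\pi/m$ and $a^2\int\Omega^2=G$. Then $h$ is of order $1/(N^2km^{10})$. Put
$$U_{\kappa,b}=U_\kappa+\Omega(t)\,\frac{\sum_{i\text{ far}}\rho_{\kappa,i}}{\sum_i\rho_{\kappa,i}}\,(0,\mathcal R_{\kappa,b}\,y),\qquad v_b^{\rm lo}=\sum_\kappa\pi_\kappa U_{\kappa,b},\qquad\pi_\kappa=\frac{\rho_\kappa}{\sum_{\kappa'}\rho_{\kappa'}}. \tag{7}$$
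A rotation of a uniform circle is a gauge field, so $U_{\kappa,H}$ still satisfies equation (6). The other model moves the samples off the vertices of the polygon.

At high noise, polygons look like circles. Let $\bar p_0$ be $p_0$ with every polygon replaced by its circle, and let $v^{\rm hi}=\nabla\log\bar p_t$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ which equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. With $\chi(t)=\zeta(t/a^2-1)$, the models are
$$v_b=\zeta\Big(\frac{|x|}{10\sqrt{DT}}\Big)\Big[\chi\,v_b^{\rm lo}+(1-\chi)\,v^{\rm hi}\Big]. \tag{8}$$

At a station, the models show where the polygon is. On a far segment, they show which plane each of them rotates. One data point says nothing about the plane of the polygon, because the angle is uniform. Hence $H$ can only be found by matching a station with a far segment of the same tube. Appendix B shows that this takes more than $N$ rounds.

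## 5 Simulation is sufficient for ignoring the gauge term

We now show that the obstacle in theorem 1 is the lack of simulation, and that its exponent is nearly sharp. We use the family of samplers and variational bounds of Huang et al. (2021), the ratio of forward and backward path densities (see Vargas et al., 2024), and averages of importance weights (Burda et al., 2016; Chatterjee & Diaconis, 2018).

Fix $\lambda\in(0,1]$, and put $\alpha=\frac{1+\lambda}2$ and $\beta=\frac{1-\lambda}2$. Take a grid $1=t_0<\dots<t_K=T$ with step $\Delta t$. Starting from $x_0\sim p_1$, we draw a path from the kernels $F_i$ below and weight it with the Euler kernels $B_i$ of the sampler:
$$F_i=\mathcal N\big(x_{i+1};\,x_i-\beta v(x_i,t_i)\Delta t,\ \lambda\Delta t\,I\big),\qquad B_i=\mathcal N\big(x_i;\,x_{i+1}+\alpha v(x_{i+1},t_{i+1})\Delta t,\ \lambda\Delta t\,I\big),$$
$$W=\gamma_T(x_K)\prod_iB_i/F_i .$$
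The mean of $W$ given $x_0$ is the output density of the Euler sampler at $x_0$. Along the sampler (1), and in the limit $\Delta t\to0$, appendix D gives
$$\log\frac{W}{p_1(x_0)}=\log\frac{\gamma_T}{p_T}(x_K)+\sqrt\lambda\int r\cdot dB+\frac\lambda2\int|r|^2d\tau-\frac{1-\lambda}2\int\mathcal Dv\,d\tau. \tag{9}$$
The score matching error thus enters with weight $\lambda$, and the gauge freedom condition with weight $1-\lambda$. The path is independent of the model only when $\lambda=1$.

**Theorem 2.** *Let $v_1,v_2$ be $L$-regular and $\lambda\in(0,1]$. Suppose that one model has $\operatorname{Def}\le10^{-4}$ and $J\le G$, and that the other has $\mathrm{TV}(q_v^\lambda,p_1)\ge\frac12$. Then a procedure of cost $(LD/\lambda)^Ce^{C\lambda G}$, which uses $O(1)$ data points, finds the first model with probability at least $0.99$. For $\lambda=1$ it is simulation-free.*

The choice $\lambda=1/G$ solves the instances of theorem 1 at polynomial cost. The choice $\lambda=1$, together with corollary 1(c), shows that the optimal simulation-free cost is $\exp(G^{1+o(1)})$ when $L$ and $D$ are polynomial in $G$.

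## 6 Discussion

The gauge term of the score matching loss does not prevent exact sampling, but it is needed for simulation-free training. Without simulation, a harmless error and a harmful error of the same size can look identical. An objective which guards against the second must also charge for the first.

The result has limits. It is a worst-case statement about procedures which use the values of the models. The hard models have $e^{\Theta(k)}$ components, and we do not show that small networks can represent them. The good model is exact up to a defect $\delta$, which enters $G$ only through $\log(1/\delta)$. For the number of rounds, we prove the lower bound $G^{1/2-o(1)}$ and a polynomial upper bound, and the exact exponent remains open.

For practice, a small value of a simulation-free estimate of $J_\parallel$ certifies a model only under further assumptions on the data or the network. Where such assumptions are unavailable, equation (9) indicates how to reduce the weight of the gauge term in exchange for simulation.

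## A Proof of lemma 1

Let $\alpha=\frac{1+\lambda}2$, and let $\mathcal Aq=-\alpha\nabla\cdot(qv)+\frac\lambda2\Delta q$ be the Fokker–Planck operator of (1). Since $\partial_\tau p=-\frac12\Delta p$, equation (2) gives
$$\partial_\tau p=\mathcal Ap-\alpha(\mathcal Dv)_-\,p+\alpha(\mathcal Dv)_+\,p .$$
Kill the process at the start with probability $(1-p_T/\gamma_T)_+$, and afterwards at rate $\alpha(\mathcal Dv)_-$. The surviving density starts from $\min(p_T,\gamma_T)$ and solves the same equation without the last term. That term is nonnegative, so Duhamel's formula shows that the surviving density is at most $p_t$.

The killed mass is therefore at most $\mathrm{TV}(p_T,\gamma_T)+\int\mathbb E_t(\mathcal Dv)_-\,dt\le\operatorname{Def}(v)$. Both $p_t$ and the law of the process dominate the surviving density, which proves the last claim. $\square$

## B Proof of theorem 1

We write $P$ for any quantity bounded by a fixed power of $Nkm/\delta$, with an exponent independent of $C_1$. For large $C_1$ we have $P\le e^m\le e^{k/C_1}$. Quantities bounded by $Pe^{-k/2}$ or $P(m!)^{-1/4}$ are then smaller than $\delta/100$, and we call them *negligible*.

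Apart from explicit factors, the fields of section 4 are averages of bounded quantities under Gaussian weights with $t\ge1$ and centers of norm at most $2R$. Hence they and their derivatives of order at most two are bounded by $P(1+|x|)^C$. The same holds for $\nabla\log\rho_\kappa$ and $\nabla\log p_{\kappa,t}$. With the cutoff in (8), this proves the regularity in (a). The cutoff acts on a set of probability at most $e^{-D}$, so it changes all integrals below negligibly. Finally, $\mathrm{TV}(p_T,\gamma_T)\le2R/\sqrt{2\pi T}\le\delta/2$.

### B.1 The tubes are separated

Two independent nodes have inner product above $R^2/4$ in absolute value with probability at most $2e^{-k/32}$. By a union bound, no such pair exists, except with probability $Pe^{-k/100}$. The instance of theorem 1 is the construction of section 4 conditioned on this event, which is independent of $H$.

On this event, the Gram matrix of any four nodes has smallest eigenvalue at least $R^2/4$. Take two segments without a common node. The difference of two points on them is a combination of four nodes whose coefficient vector has norm at least one. So the segments are at distance at least $R/2$.

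Let $t\le3a^2$, and let $w$ be within $R/8$ of a segment $e$. At least $1/16$ of $e$ lies within $R/4$ of $w$. Any segment $e'$ which shares no node with $e$ is at distance at least $3R/8$ from $w$. Therefore
$$\frac{\rho_{e'}(w,t)}{\rho_e(w,t)}\le16\exp\Big(-\frac{5R^2}{128\,t}\Big)\le16\,e^{-130k}. \tag{10}$$
Moreover $R/(8\sqrt t)\ge7\sqrt k$, so the noise moves $w$ by more than $R/8$ with probability at most $e^{-k}$. Outside an event of $p_{\kappa,t}$-probability $e^{-k}$, we thus have $1-\pi_\kappa\le e^{-100k}$.

### B.2 The model $v_H$ is almost exact

*Low noise, $t\le3a^2$.* By equation (6),
$$\nabla\cdot(p_tv_H^{\rm lo})-\Delta p_t=\frac1M\sum_\kappa\nabla\cdot\big(p_{\kappa,t}(v_H^{\rm lo}-U_{\kappa,H})\big).$$
For either $b$, we have $v_b^{\rm lo}-U_{\kappa,b}=\sum_{\kappa'\ne\kappa}\pi_{\kappa'}(U_{\kappa',b}-U_{\kappa,b})$ and $|\nabla\pi_{\kappa'}|\le2R\,\pi_{\kappa'}$. So this difference and its divergence are bounded by $(1-\pi_\kappa)P(1+|x|)^C$. By B.1 and the Cauchy–Schwarz inequality, $\mathbb E_t|\mathcal Dv_H^{\rm lo}|$ is negligible, and so is $\int|v_b^{\rm lo}-U_{\kappa,b}|^2p_{\kappa,t}$.

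The field $\sum_\kappa p_{\kappa,t}U_{\kappa,H}/\sum_\kappa p_{\kappa,t}$ satisfies the gauge freedom condition exactly. By Jensen's inequality, its squared $L^2(p_t)$-distance from $v_H^{\rm lo}$ is negligible. Hence so is $\mathbb E_t|\Pi_t(v_H^{\rm lo}-s)|^2$.

*High noise, $t\ge2a^2$.* We use a standard moment matching estimate (see Wu & Yang, 2020). Let $\varsigma$ be the difference between the uniform laws on a polygon and on its circle. It annihilates all polynomials of degree below $m$. Therefore
$$\|\varsigma*\gamma_{a^2}\|_1^2\le\int\frac{(\varsigma*\gamma_{a^2})^2}{\gamma_{a^2}}=\iint e^{\xi\cdot\xi'/a^2}\,\varsigma(d\xi)\,\varsigma(d\xi')\le4\sum_{l\ge m}\frac1{l!}\le\frac8{m!}.$$
Put $d_t=p_t-\bar p_t=d_{a^2}*\gamma_{t-a^2}$. Then $d_t$, $\nabla d_t$ and $\Delta d_t$ have $L^1$-norm at most $P/\sqrt{m!}$. Their $L^1$-norms with weight $|x|^2$ are at most $P$. By Cauchy–Schwarz, their norms with weight $1+|x|$ are negligible. Now
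$$p_t(s-v^{\rm hi})=\nabla d_t-d_t\,v^{\rm hi},\qquad|v^{\rm hi}|+|\nabla\cdot v^{\rm hi}|\le P(1+|x|).$$
Thus $\mathbb E_t|\mathcal Dv^{\rm hi}|$ and $\mathbb E_t|s-v^{\rm hi}|$ are negligible. Since $t(s-v^{\rm hi})$ is a difference of two posterior means, $|s-v^{\rm hi}|\le4R$. So $\mathbb E_t|s-v^{\rm hi}|^2$ is negligible too.

Both $\mathcal Dv$ and $\Pi_t(v-s)$ are affine in $v$, and $\chi$ depends only on $t$. Integrating over $t\le T\le P$ proves (b).

### B.3 The size of the errors

Write $\|u\|^2=\int_1^T\mathbb E_t|u|^2dt$, and let $v_0$ be the model (8) with $\Omega=0$. The score is the posterior average of $\nabla\log p_{\kappa,t}$ over $\kappa$. By Jensen's inequality and B.2, it suffices to bound $U_\kappa-\nabla\log p_{\kappa,t}$ under $p_{\kappa,t}$ for $t\le3a^2$.

- Its $w$-part is at most $2nR|g|$, and $g$ has second moment $8a^2/t^3+8/t^2$.
- Its $y$-part is at most $n(|y|+2a)/t$.

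Hence
$$\|v_0-s\|^2\le Cn^2R^2a^2\le CN^2km^{10}=CG/m^2 .$$

Next let $t\in[1,1+h]$. With probability $1-O(1/m)$, a sample lies within $R/8$ of a segment with index $i\ge2N+3$. By (10), the weight of the far segments of its tube is then $1$ up to a negligible error. Each plane of $y$ has squared norm $a^2+O(1)$ on average. Thus $\|v_b-v_0\|^2=(1+O(1/m))\,a^2\int\Omega^2=(1+O(1/m))\,G$, which completes (a).

Now let $b\ne H$. Denote by $y^\kappa$ the component of $y$ in the polygon plane of tube $\kappa$, and by $\xi^\perp$ the quarter turn of $\xi$ in that plane. Define
$$f(w,y)=\sum_\kappa\zeta\Big(\frac{8\operatorname{dist}(w,\text{tube }\kappa)}R\Big)\sum_{\xi}\zeta\Big(\frac{|y^\kappa-\xi|}m\Big)\,(y^\kappa-\xi)\cdot\xi^\perp,$$
where $\xi$ runs over the vertices of the polygon. The vertices are at least $4m$ apart, so the summands have disjoint supports up to boundaries, and $|\nabla f|\le Ca$.

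Outside an event of probability $O(1/m)$, we have $\nabla f=\xi^\perp$ for the vertex $\xi$ from which the sample was noised. There, $v_b-v_0$ equals $\Omega\,(y^\kappa)^\perp$ up to a negligible error, and $\mathbb E|y^\kappa-\xi|^2\le4$. Hence $\|v_b-v_0-\Omega\nabla f\|^2\le CG/m$. So $v_b-s$ is within $C\sqrt{G/m}$ of a gradient field. With (a), this gives $J_\parallel(v_b)=(1+O(m^{-1/2}))G$.

### B.4 The other model samples incorrectly

Let $b\ne H$ and $\lambda\in[0,1]$. The two models agree for $t\ge1+h$. By lemma 1 and (b), the sampler of $v_b$ at level $1+h$ is within $\delta$ of $p_{1+h}$. With probability $1-\delta-O(1/m)$, there is therefore a tube $\kappa$ such that:

- $w$ is within $R/16$ of one of its segments with index $i\ge2N+3$;
- $y$ is within $m/10$ of the support of $\nu_\kappa$.

As long as $w$ stays within $R/8$ of that segment and $|y|\le3a$, equation (10) gives
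$$|v_b^w|\le CnRa^2,\qquad v_b^y=\Omega\,\mathcal R_{\kappa,b}\,y+O(a).$$
The remaining time is $h$, and both $hna^2$ and $\sqrt{hD}$ are $O(m^{-5})$. Pass to the frame which rotates with the first term of the drift of $y$. The noise is still a Brownian motion in this frame. With probability $1-O(1/m)$, the two conditions persist until $t=1$, and $y$ moves by at most $1$ in that frame.

The frame turns the polygon plane by $(1+\lambda)\pi/(2m)\in[\frac\pi{2m},\frac\pi m]$. A vertex turned by such an angle is at distance at least $2a\sin\frac{\pi}{4m}\ge m$ from all vertices. So the output lies within $R/8$ of tube $\kappa$, and $y^\kappa$ is at least $m/2$ away from every vertex. By B.1, the union of these sets over $\kappa$ has $p_1$-probability at most $e^{-k}+e^{-m^2/8}$. This completes (c).

### B.5 An evaluation reveals only a few segments

We prove (d) without the conditioning of B.1, which changes probabilities by at most $Pe^{-k/100}$. Let $Q\le e^{ck}$ with $c=10^{-4}$. By (5), (7) and (8),
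$$v_b(x,t)=\frac{\sum_e\rho_e(w,t)\,V_{e,b}(x,t)}{\sum_e\rho_e(w,t)},\qquad|V_{e,b}|\le P, \tag{11}$$
where $e=(\kappa,i)$ runs over all segments. The function $V_{e,b}$ is determined by $i$, the two nodes of $e$, and the *mark* of $e$. The mark is $\ell_\kappa$ at the station, $\sigma_\kappa$ on a far segment, and empty otherwise. For each single segment, the law of these data does not depend on $H$.

Fix an admissible point $(x,t)$, and put $\mu=M^{-3/4}$ and $\varepsilon=M^{-1/10}$. Choose a deterministic $\vartheta>0$ with
$$\mathbb P(\rho_e>\vartheta)\le\mu\le\mathbb P(\rho_e\ge\vartheta).$$
We call $e$ *heavy* for this point if $\rho_e>\vartheta$, and *light* otherwise. Let $S$ be the sum of $\rho_e$ over the light segments, and let $\Sigma=\mathbb ES+\mu M\vartheta$.

The tubes contribute independent amounts in $[0,n\vartheta]$ to $S$. Bernstein's inequality gives
$$\mathbb P\big(|S-\mathbb ES|>\varepsilon\Sigma\big)\le2\exp\Big(-\frac{\varepsilon^2\Sigma}{3n\vartheta}\Big)\le2\exp\Big(-\frac{M^{1/20}}{3n}\Big).$$
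Given $H$, the same bound holds for each coordinate of the light part of the numerator in (11), with deviation $P\varepsilon\Sigma$. Also, at least $\mu M/2$ stations have $\rho_e\ge\vartheta$, except with probability $e^{-\mu M/8}$. On these events the denominator in (11) is at least $\Sigma/4$.

There are at most $(3Q^2)^{D+1}\le e^{k^2}$ admissible points. So these events hold at all of them, except with probability $e^{-k}$. If we then replace the light parts in (11) by their expectations, every answer changes by at most $P\varepsilon$. The expectations do not depend on $H$. Since each answer carries noise of size $1/Q$, the law of the whole run changes by at most $Q^2P\varepsilon\le e^{-5ck}$ in total variation.

It remains to treat a more informative experiment. In it, every query returns all heavy segments with their indices, nodes and marks. Every data point is delivered together with the same information about its own segment.

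### B.6 No tube can be traversed in $N$ rounds

Two data points come from the same tube with probability at most $Q^2/M$, and we discard this event. Call a tube *traversed* if its station and one of its far segments are both returned.

Fix a tube $\kappa$. Condition on $H$, all marks, all other tubes, the procedure's randomness, and all choices made in drawing the data. Only the nodes of $\kappa$ remain random.

For each $i$, consider the modified run in which round $l$ may return $(\kappa,i')$ only if $|i'-i|\le l$. If $\kappa$ carries a data point, we only use the index $i$ of its segment. Let $\mathcal F_i$ be the event that, in this run, some query of some round $l$ has a heavy segment $(\kappa,i')$ with $|i'-i|>l$.

The queries of round $l$ depend only on the segments within distance $l-1$ of $i$. These share no node with segment $i'$. Therefore, even conditionally on the nodes of segment $i$,
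$$\mathbb P(\mathcal F_i)\le Qn\mu .$$
If $\mathcal F_i$ fails, the modified run equals the true run. All returned segments of $\kappa$ are then within distance $N$ of $i$. The station and the far segments are more than $2N$ apart, so $\kappa$ is not traversed.

The at most $Q$ tubes with a data point thus contribute at most $Q^2n\mu$ to the probability of a traversal.

Now let $\kappa$ carry no data point. Let $\mathcal E_i$ be the event that $(\kappa,i)$ is heavy for some query of the run in which no segment of $\kappa$ is ever returned. This event depends only on the nodes of segment $i$, and $\mathbb P(\mathcal E_i)\le Q\mu$. The true run agrees with that run until it first meets $\kappa$. So a traversal of $\kappa$ implies $\mathcal E_i\cap\mathcal F_i$ for some $i$. Summing over $\kappa$ and $i$ gives at most
$$Mn\cdot Q\mu\cdot Qn\mu=n^2Q^2M^{-1/2}.$$

Finally, stop the run just before a first traversal. We claim that the stopped run has the same law for both values of $H$. The nodes are independent of $H$ and of the marks, and the tubes are independent given $H$. From tube $\kappa$, the run reads the $y$-component $\xi_\kappa$ of at most one data point, and later at most one of $\ell_\kappa$ and $\sigma_\kappa$.

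- The law of $(\xi_\kappa,\ell_\kappa)$ does not depend on $H$, because the polygon plane is uniform in both cases.
- The law of $(\xi_\kappa,\sigma_\kappa)$ does not depend on $H$, because the uniform angle makes $\xi_\kappa$ uniform on the product of the two circles, whatever $\sigma_\kappa$ and $H$ are.

Every newly read variable therefore has a conditional law which is independent of $H$, and the claim follows.

The success probability is at most $\frac12$ plus the error probabilities collected in B.5 and B.6. Their sum is less than $e^{-ck}$. $\square$

## C Proof of corollary 1

(a) Take $\delta=10^{-4}$ and let $k\to\infty$ in theorem 1. Then $D$, $L$ and $G$ are polynomial in $k$, so polynomial cost is eventually below $e^{ck}$. The right side of the required bound is at most $A\delta+(\omega+o(1))G+1$. The wrong model has $J_\parallel=(1+o(1))G$ and violates it. So the procedure would find $H$ with probability $2/3$, which contradicts theorem 1(d).

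Conversely, the difference of the denoising losses of the two models is an unbiased estimate of $J(v_1)-J(v_2)$ with variance polynomial in $L$ and $D$. Polynomial cost thus yields $J_\parallel(\hat v)\le J(\hat v)\le\min_bJ(v_b)+1$.

(b) Take the product of $d$ instances which are independent given a common $H$, with $N=1$, $k=\lceil\log^2d\rceil$ and $\delta=10^{-4}/d$. Then $D=d(k+4)$ and $m=O(\log d)$. The errors $J$ add, and the defect is subadditive. The samplers act independently on the factors, and each factor contributes at least $1$ to the KL divergence by Pinsker's inequality.

Now change $H$ in one factor at a time. A procedure for one factor can simulate the other factors itself, so by theorem 1(d) each change moves the output law by at most $2e^{-ck}$. The total $2de^{-ck}$ tends to zero, and $e^{ck}$ exceeds every power of $D$.

(c) Let $\delta=10^{-4}$. For $N=1$ we have $G\le Ck\log^{12}k$, which gives the bound on the cost. For $k=\lceil\log^2N\rceil$ we have $G\le CN^2\log^{14}N$, while $e^{ck}$ exceeds every power of $N$. This gives the bound on the rounds. $\square$

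## D Proof of theorem 2

Put $\eta=10^{-3}$. We take $\Delta t$ to be a sufficiently high fixed power of $\lambda/(LD)$. By Girsanov's theorem, the KL divergence between the sampler (1) observed on the grid and its Euler chain is at most $CTL^2(L^2\Delta t^2+D\Delta t)/\lambda$. For both models, the two path laws are thus within $\eta/2$ in total variation.

*The weights.* Write $v^{(i)}=v(x_i,t_i)$ and $\Delta_i=x_i-x_{i+1}$. Since $\alpha-\beta=\alpha^2-\beta^2=\lambda$,
$$\log\frac{B_i}{F_i}=\Delta_i\cdot v^{(i+1)}-\frac{\Delta t}2|v^{(i+1)}|^2-\frac\beta\lambda\,\Delta_i\cdot(v^{(i)}-v^{(i+1)})+\frac{\beta^2\Delta t}{2\lambda}\big(|v^{(i)}|^2-|v^{(i+1)}|^2\big).$$
We sum this along the sampler (1). The first two terms give Itô and Riemann sums. The third gives a quadratic covariation, as $\sum_i\Delta_i\cdot(v^{(i)}-v^{(i+1)})$ tends to $\lambda\int\nabla\cdot v\,d\tau$. The last term telescopes. By regularity, up to an error of mean size $(LD/\lambda)^C\sqrt{\Delta t}$,
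$$\log W=\log\gamma_T(x_K)+\sqrt\lambda\int v\cdot dB+\int\Big(\frac\lambda2|v|^2-\beta\,\nabla\cdot v\Big)d\tau .$$
Itô's formula and $\partial_t\log p_t=\frac12(\nabla\cdot s+|s|^2)$ give
$$\log p_1(x_0)=\log p_T(x_K)+\sqrt\lambda\int s\cdot dB+\int\Big(\alpha\,v\cdot s-\frac12|s|^2-\beta\,\nabla\cdot s\Big)d\tau .$$
Subtracting yields equation (9).

*The good model.* Put $Y=W/p_1(x_0)$, and apply lemma 1. The process is killed with probability at most $10^{-4}$, and $\gamma_T(x_K)>2p_T(x_K)$ has probability at most $2\cdot10^{-4}$. Stopped at the killing time, the three integral terms in (9) have mean absolute values at most $\sqrt{\lambda G}$, $\lambda G/2$ and $10^{-4}$. By Markov's inequality, there is $\Lambda=C(1+\lambda G)$ such that $Y>e^\Lambda$ has probability at most $2\eta$ under the Euler chain.

From now on, expectations refer to $x_0\sim p_1$ followed by the kernels $F_i$. The variable $Y$ is the density of the Euler chain with respect to this law. Hence
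$$\mathbb E\big[Y\mathbf 1_{Y>e^\Lambda}\big]\le2\eta,\qquad\mathbb E\big[Y^2\mathbf 1_{Y\le e^\Lambda}\big]\le e^\Lambda,\qquad\mathbb E\big|\mathbb E[Y\mid x_0]-1\big|\le2\eta .$$
The last bound holds because the Euler output is within $\eta$ of $p_1$. Let $\bar Y$ be the average of $Y$ over $\lceil e^\Lambda/\eta^2\rceil$ independent paths from the same $x_0$. Splitting $Y$ at $e^\Lambda$ gives $\mathbb E|\bar Y-1|\le7\eta$.

*The other model.* Let $\bar Y'$ be the corresponding average, and let $q'$ be the output density of its Euler chain. Then $\mathbb E[\bar Y'\mid x_0]=q'/p_1$. By Jensen's inequality,
$$\mathbb E\sqrt{\bar Y'}\le\int\sqrt{p_1q'}\le\sqrt{1-\mathrm{TV}(p_1,q')^2}\le0.87 .$$

*The test.* We use the statistic of Baraud & Birgé (2018),
$$\psi(u,u')=\frac{\sqrt u-\sqrt{u'}}{\sqrt u+\sqrt{u'}}=\tanh\Big(\frac14\log\frac u{u'}\Big).$$
It is antisymmetric, and the unknown factor $p_1(x_0)$ cancels in $\psi(\bar Y,\bar Y')$. The function $z\mapsto(1-z)/(1+z)$ is convex and decreasing, and $|\psi(u,u')-\psi(1,u')|\le4|u-1|$. Therefore
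$$\mathbb E\,\psi(\bar Y,\bar Y')\ge\frac{0.13}{1.87}-28\eta>0.04 .$$
By Hoeffding's inequality, the sign of the average of $\psi$ over $O(1)$ data points identifies the good model with probability $0.999$.

The number of evaluations is $(LD/\lambda)^Ce^{C\lambda G}$. Rounding and noise change each value by $O(LD/Q)$ on average. If $Q$ is a large fixed power of the number of evaluations, the paths stay in the admissible range with high probability, and their laws and log-weights change too little to affect the conclusion. For $\lambda=1$ we have $\beta=0$, so all paths can be drawn before any model is evaluated. $\square$
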